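# How Many Itemsets Tell All There Is to Know? Tight Bounds for Maximum Entropy Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A collection of itemset frequencies summarizes a binary dataset through the maximum entropy model that it induces. With enough itemsets, this model is the empirical distribution itself. We ask how many are enough, and how many can be saved by tolerating a small loss.

We answer both questions up to constant factors, for data with $N$ items and $m=N^\alpha$ distinct transactions, for every fixed $\alpha>0$. For each integer $d\ge1$, every dataset is determined by $O(m^{1+1/d}+N^d)$ frequencies. With item frequencies as background knowledge, this improves polynomially on the $O(mN)$ bound that follows from earlier work whenever $\alpha$ is not an integer. We prove matching lower bounds.

For lossy summaries there is a sharp threshold at one nat, that is, $\log_2 e$ bits per transaction. An $n\times n$ dataset may need $\Theta(n^2)$ itemsets to reach any fixed loss below one nat, whereas $O(n^{3/2})$ always suffice for a loss of at most one nat. Raising the tolerance further, up to $c\log n$ bits, saves only a constant factor. Such a jump occurs exactly when $1/2<\alpha<4/3$.

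## 1. Introduction

A summary is useful when its reader can reconstruct the data from it. In the approach of Mampaey, Vreeken, and Tatti [2012], the summary is a collection of itemsets with their frequencies, and the reconstruction is the distribution of maximum entropy that has these frequencies. Their MTV algorithm adds one itemset at a time, until a model selection score tells it to stop. They note that without a stopping rule one would end with itemsets that "tell me all there is to know". How large does such a collection have to be?

One might expect that one itemset per distinct transaction will do. However, frequencies do not come with a promise that nothing else occurs.

As a simple example, take a coffee bar with $n$ equally popular drinks, where every customer orders exactly one. Given the $n$ sales figures, the model treats the drinks as independent, and it expects some customers to order two. This mistake costs slightly less than one nat per customer. To correct it, we must state for each of the $\binom n2$ pairs of drinks that it is never sold.

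In this paper we determine the worst case over all datasets with $m$ distinct transactions and $N$ items, when $m$ and $N$ are polynomially related. We obtain three results.

First, for every fixed $d$, there is a lossless summary with $O(m^{1+1/d}+N^d)$ itemsets. For instance, $O(N^2)$ itemsets suffice for up to $N^{4/3}$ distinct transactions, and $O(N^3)$ for up to $N^{9/4}$.

Second, the one nat of the coffee bar is a universal threshold. Every dataset can be summarized to within one nat by $O(m\sqrt{m+N})$ itemsets. For square data, the last nat can therefore cost a factor of order $\sqrt n$ more than everything before it.

Third, these constructions are optimal. We give explicit datasets that match them for every fixed loss, and even for losses of order $\log N$.

The paper proceeds as follows. Section 2 reviews related work, and Section 3 fixes notation. Section 4 develops a way of deducing inequalities from frequencies. Section 5 states the problems and the main theorem. We construct the summaries in Section 6 and the hard datasets in Section 7. Sections 8 and 9 contain a discussion and conclusions. Two calculations are deferred to the Appendix.

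## 2. Related Work

To our knowledge, the worst-case size of a maximum entropy itemset summary has not been determined before. Three lines of work come close.

### 2.1 Condensed Representations

Closed itemsets [Pasquier et al. 1999] and non-derivable itemsets [Calders and Goethals 2007] allow all frequencies to be recovered. Their reader uses a decoding rule and knows that the collection is complete. Ours knows only the listed frequencies. Liberty et al. [2016] bound the number of bits in arbitrary sketches that approximate itemset frequencies.

Geerts et al. [2005] bound the number of candidate itemsets by the Kruskal–Katona theorem: $m$ itemsets of size $d$ generate $O(m^{1+1/d})$ candidates of size $d+1$. The same exponent appears in our lossless bound, although our transactions have arbitrary sizes and need not form a downward closed family.

### 2.2 Expressiveness of Maximum Entropy Models

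Kahle [2010, Theorem 13] shows that the closure of the model with all interactions of size at most $j$ contains every distribution supported on fewer than $2^j$ points. This gives a lossless summary with $N^{O(\log m)}$ itemsets, chosen without looking at the data. Rauh [2013] studies exponential families that approximate all distributions at once, and there the critical divergence is one bit. In our setting the family may depend on the data, but its features must be itemsets.

### 2.3 Sparse Recovery

Wendler et al. [2021] recover a set function with $m$ nonzero Möbius coefficients from $O(mN)$ adaptive queries, provided that the coefficients do not cancel. Probabilities cannot cancel, so the queries asked form a lossless summary. This is the best earlier bound in terms of $m$ and $N$ that we know of. Erginbas et al. [2026] study recovery under an additional degree bound. Such algorithms must discover the data, whereas a summarizer already has it.

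Our proofs borrow some standard devices. Repeatedly removing the sets that contain a maximal frequent core is familiar from work on sunflowers and spread approximations [Alweiss et al. 2021; Kupavskii and Zakharov 2024]. Our lower bounds use frequency-preserving moves in the sense of Diaconis and Sturmfels [1998], and Möbius functions of lattices [Rota 1964].

## 3. Preliminaries and Notation

Let $A$ be a set of $N$ items. We regard both transactions and itemsets as subsets of $A$, and write $\mathcal T=2^A$. A dataset $D$ is a nonempty bag of transactions, with empirical distribution $q$. Its distinct transactions are its *rows*. We write $S$ for the set of rows and $m=|S|$. Logarithms have base 2, so one nat is $\log e$ bits.

For a function $f:\mathcal T\to\mathbb R$ and an itemset $X$, let
$$\hat f(X)=\sum_{t\supseteq X}f(t).$$
Thus $\hat q(X)$ is the frequency of $X$.

As in the experiments of Mampaey et al., the column margins are background knowledge and are not counted. For an itemset collection $\mathcal C$, let $\mathcal P_{\mathcal C}$ be the set of distributions $p$ with $\hat p(X)=\hat q(X)$ for all $X\in\mathcal C$ and all singletons $X$. Let $p^*_{\mathcal C}$ be its member of maximum entropy. We use exact frequencies, and allow zero probabilities.

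The *loss* of $\mathcal C$ is $\mathit{KL}(q\,\|\,p^*_{\mathcal C})$. If $p^*$ maximizes entropy in a family of distributions on a finite set defined by linear equalities, then $\mathit{KL}(p\,\|\,p^*)=H(p^*)-H(p)$ for every member $p$ [Csiszár 1975]. Hence
$$\mathit{loss}(\mathcal C)=\max_{p\in\mathcal P_{\mathcal C}}H(p)-H(q).\tag{1}$$
We call $\mathcal C$ *lossless* if its loss is zero.

## 4. Certifying a Dataset with Frequencies

To bound the loss, we must control the difference $p-q$ for every $p\in\mathcal P_{\mathcal C}$.

**Example 4.1.** Let $D$ consist of the transactions $ab$ and $bc$, and let $\mathcal C=\{ab,bc\}$. The dataset consisting of $abc$ and $b$ has the same column margins and the same frequencies on $\mathcal C$. Listing the rows therefore does not determine the data. Adding their union $abc$ rules out the alternative.

### 4.1 Certificates

Our main device is to force $\hat p\ge\hat q$ on *all* itemsets, using few listed frequencies. It is important to record which frequencies serve as lower bounds and which as upper bounds, because lower bounds will be more expensive.

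**Definition 4.2.** A *certificate* for a set $S\subseteq\mathcal T$ is a pair $(\mathcal L,\mathcal U)$ of itemset collections. A function $\delta:\mathcal T\to\mathbb R$ *obeys* it if
$$\delta\ge0\text{ outside }S,\qquad \hat\delta\ge0\text{ on }S\cup\mathcal L,\qquad \hat\delta\le0\text{ on }\mathcal U.$$
The certificate

- is *valid* if every obeying $\delta$ has $\hat\delta(X)\ge0$ for all $X$;
- *settles* a set $Z\subseteq S$ if every obeying $\delta$ vanishes on $Z$;
- has *order* $j$ if the only obeying $\delta$ with $\hat\delta(X)\le0$ for all $|X|\le j$ is $\delta=0$.

If $\mathcal C\supseteq S\cup\mathcal L\cup\mathcal U$ and $p\in\mathcal P_{\mathcal C}$, then $p-q$ obeys the certificate.

All three properties persist when $\mathcal U$ is enlarged, and order $j$ implies order $j+1$. There are at most $2N^j$ itemsets of size at most $j$. Adding them to $\mathcal U$ makes a certificate of order $j$ settle all of $S$.

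We also use the following observation. If every member of $S$ contains $Y$, and $\delta\ge0$ outside $S$, then
$$\hat\delta(X)\ge\hat\delta(Y)\quad\text{for all }X\subseteq Y.\tag{2}$$

### 4.2 Combining Certificates

A *list* is a sequence of itemsets $Y_1,\dots,Y_k$ with $Y_k=\emptyset$. It partitions $\mathcal T$ into *regions*
$$\Omega_u=\{t: Y_u\subseteq t,\text{ and }Y_w\not\subseteq t\text{ for all }w<u\}.$$
We write $S_u=S\cap\Omega_u$. For a function $\delta$, we write $\delta_u$ for the function that equals $\delta$ on $\Omega_u$ and is zero elsewhere.

Computing a frequency within a region by inclusion-exclusion can take exponentially many terms. The next lemma shows that, for valid certificates, an upper bound within a region costs one itemset and a lower bound costs at most $k$.

**Lemma 4.3.** *Given a list, let $(\mathcal L_u,\mathcal U_u)$ be a valid certificate for $S_u$, for each $u$. Then $S$ has a valid certificate $(\mathcal L,\mathcal U)$ with*
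$$|\mathcal L|\le\sum_u|\mathcal L_u|,\qquad |\mathcal U|\le\sum_u|\mathcal U_u|+\sum_u(u-1)\bigl(|S_u|+|\mathcal L_u|\bigr),$$
*such that every $\delta$ obeying it has the following properties.*

1. *Each $\delta_u$ obeys $(\mathcal L_u,\mathcal U_u)$.*
2. *If $\hat\delta(X)\le0$, then $\hat\delta_u(X)=0$ for all $u$.*

*In particular, the combined certificate settles whatever its parts settle, and it has order $j$ if all its parts do.*

*Proof.* Let
$$\mathcal L=\bigcup_u\{X\cup Y_u:X\in\mathcal L_u\},$$
$$\mathcal U=\bigcup_u\{X\cup Y_u:X\in\mathcal U_u\}\ \cup\ \bigcup_{w<u}\{X\cup Y_u\cup Y_w:X\in S_u\cup\mathcal L_u\}.$$

We prove Property 1 by induction on $u$. By hypothesis and validity, $\hat\delta_v\ge0$ everywhere for $v<u$. Every superset of $Y_w$ lies in $\Omega_1\cup\dots\cup\Omega_w$. So, for $w\le u$ and any $X$,
$$\hat\delta_w(X)=\hat\delta(X\cup Y_w)-\sum_{v<w}\hat\delta_v(X\cup Y_w)\le\hat\delta(X\cup Y_w).\tag{3}$$
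Taking $w=u$ gives $\hat\delta_u\le0$ on $\mathcal U_u$.

Now let $X\in S_u\cup\mathcal L_u$, and put $X'=X\cup Y_u$, which belongs to $S\cup\mathcal L$. For $w<u$, Eq. (3) gives $\hat\delta_w(X')\le\hat\delta(X'\cup Y_w)\le0$. Therefore
$$\hat\delta_u(X)=\hat\delta(X')-\sum_{w<u}\hat\delta_w(X')\ge0.$$
As $\delta_u\ge0$ outside $S_u$, Property 1 follows.

Finally, $\hat\delta=\sum_u\hat\delta_u$ is now a sum of nonnegative functions. This gives validity and Property 2. ∎

**Corollary 4.4 (of Lemma 4.3).** *Every set of $m$ rows has a valid certificate of order 1 with $\mathcal L=\emptyset$ and $|\mathcal U|\le\binom m2$. Consequently, every dataset has a lossless summary of at most $\binom{m+1}2$ itemsets.*

*Proof.* For the empty set of rows, the certificate $(\emptyset,\emptyset)$ is valid and has order 1, since an obeying $\delta$ is nonnegative.

The same certificate works for a single row $t$. If $X\subseteq t$, then $\hat\delta(X)\ge\hat\delta(t)\ge0$ by (2). Otherwise $\hat\delta(X)$ is a sum of nonnegative terms. Suppose in addition that $\hat\delta\le0$ on itemsets of size at most 1. The singletons outside $t$ force $\delta$ to be supported on subsets of $t$. Then $\delta(t)=\hat\delta(t)\ge0$, so $\delta\ge0$, and $\hat\delta(\emptyset)\le0$ gives $\delta=0$.

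In general, list the rows by nonincreasing size, followed by $\emptyset$. Each region but the last contains exactly one row, and the last contains none. Apply Lemma 4.3. Since the column margins are known, $\mathcal C=S\cup\mathcal U$ has $\mathcal P_{\mathcal C}=\{q\}$. ∎

### 4.3 Clustering the Rows

To do better we need shorter lists, whose regions contain many rows but are sparse.

**Lemma 4.5.** *For every $S$ and $\theta\ge1$ there is a list $Y_1,\dots,Y_k$ such that $|S_u|>\theta$ for $u<k$, $|S_k|\le\theta$, and, for every $u$, each item outside $Y_u$ occurs in at most $\theta$ rows of $S_u$. In particular, $k-1\le|S|/\theta$.*

*Proof.* While more than $\theta$ rows remain, choose an inclusion-maximal itemset contained in more than $\theta$ of them, and remove the rows that contain it. Then append $\emptyset$. ∎

## 5. Problem Statements

We consider an exact and an approximate problem.

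**Problem 1 (Lossless Summary).** Given $D$, find a smallest collection $\mathcal C$ with $p^*_{\mathcal C}=q$.

**Problem 2 (Summary with Bounded Loss).** Given $D$ and $\varepsilon\ge0$, find a smallest collection $\mathcal C$ with $\mathit{loss}(\mathcal C)\le\varepsilon$.

Our subject is the size of the solutions. Let $K_\varepsilon(m,N)$ be the largest optimum of Problem 2 over all datasets with $N$ items and at most $m$ rows. Problem 1 is the case $\varepsilon=0$.

**Theorem 5.1.** *Fix $\alpha>0$ and let $m=\lfloor N^\alpha\rfloor$. There is a constant $c=c(\alpha)>0$ such that, as $N\to\infty$, $K_\varepsilon(m,N)$ has the following order of growth.*

| Shape of the data | fixed $0\le\varepsilon<\log e$ | $\log e\le\varepsilon\le c\log N$ |
|---|---|---|
| $\alpha\le1/2$ | $m^2$ | $m^2$ |
| $1/2<\alpha\le1$ | $m^2$ | $m\sqrt N$ |
| $1<\alpha<4/3$ | $N^2$ | $m^{3/2}$ |
| $\alpha\ge4/3$, with $d=\lceil\alpha\rceil$ | $m^{1+1/d}+N^d$ | $m^{1+1/d}+N^d$ |

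*The implied constants depend only on $\alpha$ and, when $\varepsilon<\log e$, on $\varepsilon$.*

The proof is completed in Section 7.4. The theorem also tells us how large the summaries preferred by model selection can be. The BIC score of Mampaey et al. equals
$$|D|\bigl(H(q)+\mathit{loss}(\mathcal C)\bigr)+\tfrac12|\mathcal C|\log|D|.$$

**Corollary 5.2.** *Over all datasets with $N$ items, at most $m$ rows, and $|D|\ge2$, the largest size of a BIC-optimal summary is exactly $K_0(m,N)$.*

*Proof.* A smallest lossless collection scores strictly better than every larger collection. Conversely, take a dataset attaining $K_0(m,N)$ and repeat every transaction $w$ times. The losses do not change, and there are finitely many collections. For large $w$, the optimum is therefore lossless. ∎

## 6. Constructing Succinct Summaries

The constructions in this section depend only on $S$, and not on the multiplicities of the rows. They are greedy, and run in polynomial time for fixed $d$.

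### 6.1 Lossless Summaries

**Theorem 6.1.** *For every integer $d\ge1$, every dataset has a collection $\mathcal C$ of $O(m^{1+1/d}+N^d)$ itemsets with $\mathcal P_{\mathcal C}=\{q\}$. The constant depends only on $d$.*

We recurse on the rows that contain a given item. A row may take part in many recursive calls, so a typical call must be cheap. We allow an expensive call only if it settles enough rows to pay for itself. Those rows are left out of later calls.

**Lemma 6.2.** *Let $\ell\ge1$ be real, let $r=\ell^d$, and assume $N\le\ell r$. For $1\le j\le d$, every set $S$ of $n\le r^j$ rows has a valid certificate of order $j$ that settles some $Z\subseteq S$ and satisfies*
$$|\mathcal L|=O(\ell^jn/r),\qquad|\mathcal U|=O(\ell^jn+r|Z|).$$
*The constants depend only on $j$.*

*Proof.* Note that $\ell^j\le r$, so the first bound implies $|\mathcal L|=O(n)$.

It suffices to achieve the second bound in the weaker form
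$$|\mathcal U|=O\bigl(\ell^jn+r|Z|+n^2/r^{j-1}\bigr).\tag{4}$$
Indeed, if $n\le\ell^jr^{j-1}$, the last term is absorbed by the first. Otherwise, add to $\mathcal U$ all itemsets of size at most $j$. There are at most $2N^j\le2\ell^jr^j\le2rn$ of them. We may then take $Z=S$, and $|\mathcal U|=O(rn)$ because $n\le r^j$.

We use induction on $j$. For $j=1$, Corollary 4.4 gives (4). Let $j\ge2$, and apply Lemma 4.5 with $\theta=r^{j-1}$. The induction hypothesis covers the last region. Fix another region, with row set $T$ and list itemset $Y$, and put $M=|T|$. Then $r\le r^{j-1}<M\le r^j$.

*Step 1: splitting off frequent items.* While some item outside $Y$ occurs in at least $M/r$ of the remaining rows of $T$, select it and remove those rows. This gives items $a_1,\dots,a_h$, removed sets $T_1,\dots,T_h$, and a remainder $T_0$. We have
$$hM\le r\,|T_1\cup\dots\cup T_h|.\tag{5}$$
By Lemma 4.5, $|T_i|\le r^{j-1}$ for $i\ge1$. The induction hypothesis gives each such $T_i$ a valid certificate of order $j-1$.

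*Step 2: certifying the remainder.* Enumerate the items outside $Y$ as $b_1,b_2,\dots$. Successively define
$$R_i=\{t\in T_0:b_i\in t\}\setminus(Z_1\cup\dots\cup Z_{i-1}).$$
Here $|R_i|<M/r\le r^{j-1}$. The induction hypothesis gives a certificate $(\mathcal L_i,\mathcal U_i)$ for $R_i$, together with the set $Z_i\subseteq R_i$ that it settles. The sets $Z_i$ are disjoint. For $T_0$ we take the certificate
$$\mathcal L_0=\{Y\}\cup\bigcup_{i\ge1}\{X\cup\{b_i\}:X\in\mathcal L_i\},\qquad \mathcal U_0=\bigcup_{i\ge1}\{X\cup\{b_i\}:X\in\mathcal U_i\}.$$

Let $\delta$ obey it. Let $\delta^i$ equal $\delta$ on the transactions containing $b_i$, and zero elsewhere, so that $\widehat{\delta^i}(X)=\hat\delta(X\cup\{b_i\})$. We claim that $\delta^i$ obeys $(\mathcal L_i,\mathcal U_i)$. By induction on $i$, the function $\delta$ vanishes on $Z_1\cup\dots\cup Z_{i-1}$, so $\delta^i\ge0$ outside $R_i$. The remaining inequalities hold by construction. This proves the claim, and shows that $\delta$ vanishes on $Z_i$.

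If $X$ contains some $b_i$, then $\hat\delta(X)=\widehat{\delta^i}(X)\ge0$. If $X\subseteq Y$, then $\hat\delta(X)\ge0$ by (2). So the certificate is valid.

Suppose also that $\hat\delta\le0$ on itemsets of size at most $j$. Then $\widehat{\delta^i}\le0$ on those of size at most $j-1$, so every $\delta^i$ is zero. Thus $\delta$ is supported on subsets of $Y$, and $\delta(Y)=\hat\delta(Y)\ge0$. Hence $\delta\ge0$, and $\hat\delta(\emptyset)\le0$ gives $\delta=0$. So the certificate has order $j$.

*Step 3: certifying $T$.* Combine the certificates for $T_1,\dots,T_h,T_0$ by Lemma 4.3, along the list $\{a_1\},\dots,\{a_h\},\emptyset$. Then add all itemsets of size at most $j-1$ as upper bounds. The result is valid and has order $j$. By Property 2 of Lemma 4.3, it settles $T_1,\dots,T_h$, since their certificates have order $j-1$. It therefore settles
$$Z_T=T_1\cup\dots\cup T_h\cup\bigcup_iZ_i.$$

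The sets to which we applied the induction hypothesis have total size at most $M+NM/r\le2\ell M$. Their settled subsets are disjoint and lie in $Z_T$. The number of lower bounds is thus $1+O(\ell^jM/r)$. This is $O(\ell^jM/r)$ because $M>r$, and in particular it is $O(M)$. The upper bounds come from three sources.

- The recursive calls contribute $O(\ell^jM+r|Z_T|)$.
- Lemma 4.3 adds $O(hM)$, which is $O(r|Z_T|)$ by (5).
- The small itemsets add at most $2N^{j-1}\le2\ell^{j-1}r^{j-1}\le2\ell^jM$.

*Step 4: combining the regions.* Apply Lemma 4.3 to the list from Lemma 4.5, and let $Z$ be the union of the settled sets. This adds $(k-1)\cdot O(n)=O(n^2/r^{j-1})$ upper bounds. We obtain the bound on $|\mathcal L|$ together with (4). ∎

*Proof of Theorem 6.1.* Put $\ell=\max\{m^{1/d^2},N^{1/(d+1)}\}$ and $r=\ell^d$. Then $m\le r^d$ and $N\le\ell r$. Apply Lemma 6.2 with $j=d$. Let $\mathcal C$ consist of $S$, $\mathcal L$, $\mathcal U$, and all itemsets of size at most $d$. The certificate has order $d$, so $p=q$ for every $p\in\mathcal P_{\mathcal C}$. Finally, $|\mathcal C|=O(rm+N^d)$, and
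$$rm\le r^{d+1}=\max\{m^{1+1/d},N^d\}.\qquad∎$$

### 6.2 Summaries Within One Nat

**Theorem 6.3.** *Every dataset has a collection $\mathcal C$ of $O(m\sqrt{m+N})$ itemsets with $\mathit{loss}(\mathcal C)\le\log e$. Moreover, $\hat q(X)=\min_{p\in\mathcal P_{\mathcal C}}\hat p(X)$ for every itemset $X$.*

The idea is to permit exactly the mistake made in the coffee bar. Within a region, the model may merge rows that are disjoint apart from their common itemset. We prevent it from merging rows that share anything more.

Let $T$ be a set of rows that all contain $Y$, and put $T^*=T\setminus\{Y\}$. Two rows *overlap* if they share an item outside $Y$. For $t\in T^*$, let $E_t$ be the set of transactions $x$ such that $t$ is inclusion-maximal among the rows of $T^*$ contained in $x$.

**Lemma 6.4.** *Suppose that $|T|=M$, and that every item outside $Y$ occurs in at most $\theta$ rows of $T$. Then $T$ has a valid certificate $(\{Y\},\mathcal U)$, with $|\mathcal U|\le M(\theta+14\sqrt N)$, that has the following property. If $p,q$ are nonnegative functions, $q$ vanishes outside $T$, and $p-q$ obeys the certificate, then*
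$$p(E_t)=q(t)\ \text{ for }t\in T^*,\qquad p(E_s\cap E_t)=0\ \text{ for distinct overlapping }s,t.\tag{6}$$

*Proof.* Repeatedly select an item outside $Y$ that occurs in the most remaining rows of $T^*$, and remove those rows, until none remain. Call the selected items $a_1,a_2,\dots$. The item that removes a row is its *head*. The *level* of $a_i$, and of the rows it removes, is $\lfloor\log i\rfloor$. We build $\mathcal U$ by two rules.

1. Include $s\cup t$ whenever $s,t\in T^*$ and $s$ contains the head of $t$. We allow $s=t$.
2. For every pair of levels $g\le g'$, include the smaller of two collections:
   - all pairs of distinct heads, one at level $g$ and one at level $g'$;
   - all unions of distinct overlapping rows, one at level $g$ and one at level $g'$.

Rule 1 contributes at most $\theta M$ itemsets. Rule 2 contributes at most $14M\sqrt N$, as shown in Appendix A.

Order $T^*$ by the index of the head, breaking ties by nonincreasing size. A proper superset of $t$ in $T^*$ contains the head of $t$, and so it precedes $t$. We prove (6) by induction along this order. Assume that it holds among the rows preceding $t$.

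The supersets of $t$ split into two disjoint sets, $E_t$ and $\bigcup_{s\supsetneq t}E_s$. The rows $s\supsetneq t$ precede $t$ and overlap each other, so the second set has $p$-mass $\sum_{s\supsetneq t}q(s)$. Since $t\in T\cap\mathcal U$, we have $\hat p(t)=\hat q(t)$. Subtracting gives $p(E_t)=q(t)$.

We next note a consequence of the induction hypothesis.

> (∗) Let $X\in\mathcal U$, and suppose that all rows containing $X$ precede $t$. Then every $x\supseteq X$ with $p(x)>0$ lies in $E_{s'}$ for some row $s'\supseteq X$.

Indeed, $X\not\subseteq Y$, so these rows overlap each other. The union of their sets $E_{s'}$ consists of supersets of $X$, and has $p$-mass $\hat q(X)\ge\hat p(X)$.

Now let $s$ precede $t$ and overlap it. Then $s\not\subseteq t$.

If $s\cup t\in\mathcal U$, every row containing $s\cup t$ is a proper superset of $t$, so (∗) applies. It shows that every $x\supseteq s\cup t$ with $p(x)>0$ contains such a row, and hence is not in $E_t$. Thus $p(E_s\cap E_t)=0$.

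If $s\cup t\notin\mathcal U$, then by Rule 1 the heads $a_i$ of $s$ and $a_{i'}$ of $t$ satisfy $i<i'$. By Rule 2, $\{a_i,a_{i'}\}\in\mathcal U$. Every row containing $a_i$ precedes $t$. By (∗), every $x\in E_s\cap E_t$ with $p(x)>0$ lies in some $E_{s'}$, where $s'$ precedes $t$ and contains $a_{i'}$. But then $s'\cup t\in\mathcal U$ by Rule 1, and the previous case gives $p(E_{s'}\cap E_t)=0$. So there is no such $x$, and (6) is proved.

For validity, write an obeying $\delta$ as $p-q$, using its positive and negative parts. If $X\not\subseteq Y$, the rows containing $X$ overlap each other, so (6) gives $\hat p(X)\ge\sum_{t\supseteq X}p(E_t)=\hat q(X)$. If $X\subseteq Y$, use (2). ∎

*Proof of Theorem 6.3.* Apply Lemma 4.5 with $\theta=\sqrt m$, apply Lemma 6.4 in every region, and combine the certificates by Lemma 4.3. Let $\mathcal C=S\cup\mathcal L\cup\mathcal U$. Since $k-1\le\sqrt m$,
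$$|\mathcal C|\le m+k+m(\sqrt m+14\sqrt N)+\sqrt m\,(m+k)=O(m\sqrt{m+N}).$$

Let $p\in\mathcal P_{\mathcal C}$. Validity gives $\hat p\ge\hat q$, which proves the second assertion because $q\in\mathcal P_{\mathcal C}$.

By Property 2 of Lemma 4.3, the restrictions $p_u$ and $q_u$ have the same total mass and the same column margins. By Property 1, they satisfy (6). Fix a region of positive mass and an item $a\notin Y_u$. The sets $E_t$ with $a\in t\in S_u$ account for all of $\hat p_u(\{a\})$. Consequently, every $x\in\Omega_u$ with $p(x)>0$ satisfies
$$x=Y_u\cup\bigcup_{t:\,x\in E_t}t.$$

Conditionally on the region, $x$ is therefore determined by the indicators of the sets $E_t$. Their means are $\pi_t=q(t)/q(\Omega_u)$. We use subadditivity of entropy and the inequality $-(1-z)\log(1-z)\le z\log e$ to obtain
$$H\bigl(p(\cdot\mid\Omega_u)\bigr)\le\sum_{t\in S_u\setminus\{Y_u\}}\Bigl(\pi_t\log\frac1{\pi_t}+\pi_t\log e\Bigr)\le H\bigl(q(\cdot\mid\Omega_u)\bigr)+\log e.$$
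The regions have equal probabilities under $p$ and $q$. The chain rule thus gives $H(p)\le H(q)+\log e$, and (1) completes the proof. ∎

### 6.3 Including Row Margins

Mampaey et al. also allow the *row margins*, that is, the distribution of transaction sizes, as background knowledge. These $N+1$ numbers change the answer considerably.

**Proposition 6.5.** *If the row margins are also known, the $m$ itemsets in $S$ determine $q$.*

*Proof.* Let $p$ satisfy the constraints, and put $\delta=p-q$. We use downward induction on $j$, assuming that $\delta$ vanishes on transactions of size greater than $j$. For a row $t$ of size $j$, we have $\delta(t)=\hat\delta(t)=0$. On the other transactions of size $j$, the function $\delta$ is nonnegative, and by the row margins it sums to zero. ∎

## 7. Datasets That Resist Summarization

We return to column margins as the only background knowledge. By (1), it suffices to exhibit a member of $\mathcal P_{\mathcal C}$ with high entropy. When a construction uses fewer than $N$ items, the remaining items never occur.

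### 7.1 Losses Below One Nat

We start with the coffee bar.

**Theorem 7.1.** *Let $D$ consist of $n\ge2$ distinct singletons. If $|\mathcal C|\le n^2/12$, then*
$$\mathit{loss}(\mathcal C)\ge\Bigl(1-\frac1n-\frac{9|\mathcal C|}{n^2}\Bigr)\log e.$$

*Proof.* Let $\pi$ include each of the $n$ items independently with probability $1/n$. Mark one pair of items in every member of $\mathcal C$ of size at least two. Call a transaction *bad* if it contains a marked pair. Let $\rho_a$ be the $\pi$-mass of the bad transactions containing $a$. A given pair occurs with probability at most $n^{-2}$, and the expected size of a transaction containing it is at most 3. Hence
$$2\pi(\text{bad})\le\sum_a\rho_a\le3|\mathcal C|/n^2\le1/4\le\pi(\emptyset).$$

Define $p$ to be zero on bad transactions, and set
$$p(\{a\})=\pi(\{a\})+\rho_a,\qquad p(\emptyset)=\pi(\emptyset)+\pi(\text{bad})-\sum_a\rho_a.$$
Elsewhere, let $p=\pi$. Then $p$ is a distribution with the column margins of $D$. Every member of $\mathcal C$ of size at least two has frequency zero under both $p$ and $q$, so $p\in\mathcal P_{\mathcal C}$.

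We have $p\le\pi$ except on singletons, where $p(\{a\})\le1/n\le e\,\pi(\{a\})$. Therefore
$$\mathit{KL}(p\,\|\,\pi)\le\log e\sum_a\frac{p(\{a\})}{\pi(\{a\})}\rho_a\le\frac{9|\mathcal C|}{n^2}\log e.$$
As $\pi$ is the product of the margins of $p$, we have $H(p)=H(\pi)-\mathit{KL}(p\,\|\,\pi)$. Finally, $H(\pi)\ge\log n+(1-1/n)\log e$ and $H(q)=\log n$. ∎

### 7.2 Wide Data

A *trade* is a function $\sigma:\mathcal T\to\mathbb R$ with $\hat\sigma(X)=0$ for $|X|\le1$. An itemset $X$ *detects* $\sigma$ if $\hat\sigma(X)\ne0$. Adding to $q$ multiples of trades that no member of $\mathcal C$ detects keeps us in $\mathcal P_{\mathcal C}$, provided that the result is nonnegative.

Write $\mathbf 1_t$ for the point mass at $t$. Example 4.1 used the trade
$$\mathbf 1_{s\cup t}+\mathbf 1_{s\cap t}-\mathbf 1_s-\mathbf 1_t.\tag{7}$$
It is detected precisely by the subsets of $s\cup t$ that lie in neither $s$ nor $t$. We now build a dataset with many such trades, of which each itemset detects only a few.

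**Theorem 7.2.** *Fix $0<\alpha\le1$ and let $m=\lfloor N^\alpha\rfloor$. There is a constant $c>0$ such that $K_{c\log N}(m,N)=\Omega(m\min\{m,\sqrt N\})$.*

*Proof.* We use a system of $P^2$ points and $Q\ge P^2$ labelled curves, with the following properties.

- Each curve has $P$ points, and each point is on $Q/P\ge2$ curves.
- Distinct points lie on different sets of curves.
- Two distinct curves share at most $b$ points, where $b$ depends only on $\alpha$.

For $\alpha\le1/2$, take $P=b=1$ and $Q=\lfloor m/2\rfloor$ curves through a single point.

For $\alpha>1/2$, let $Q$ be the largest power of two with $Q^2\le N$, and let $P$ be the largest power of two with $4QP^2\le m$. Then $P^2\le Q$ and $P^2=\Theta(N^{\alpha-1/2})$. For a suitable constant $b$ and large $N$, we thus have $Q\le P^{b+1}$. Choose an additive group of $Q$ polynomials over $\mathbb F_P$, of degree at most $b$, that contains all polynomials of degree at most one. Their graphs in $\mathbb F_P^2$ form the required system.

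The items are the $Q^2\le N$ ordered pairs of curves. For points $z,w$ and curves $f,g$, define
$$s(z,g)=\{(f',g):z\in f'\},\qquad t(f,w)=\{(f,g'):w\in g'\}.$$
Let $D$ contain each of these $m_0=2QP^2\le m$ distinct rows once.

When $z\in f$ and $w\in g$, the rows $s(z,g)$ and $t(f,w)$ intersect in the single item $(f,g)$, and we form their trade (7). There are
$$\tau=Q^2P^2=\Theta(m\min\{m,\sqrt N\})$$
such trades, and every row takes part in $Q$ of them.

Suppose that $X$ detects one of these trades. Then $X$ contains two items $(f_1,g_1)$ and $(f_2,g_2)$ that differ in both coordinates. Fix two such items. In any trade detected by $X$, one of them lies in $s(z,g)$ and the other in $t(f,w)$. If the first lies in $s(z,g)$, then
$$g=g_1,\qquad f=f_2,\qquad z\in f_1\cap f_2,\qquad w\in g_1\cap g_2.$$
The other case is symmetric. So $X$ detects at most $2b^2$ trades. In particular, each union $s\cup t$ arises from at most $2b^2$ trades, since it detects all of them.

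Let $|\mathcal C|\le\tau/(4b^2)$. Then a fraction $\gamma\ge1/2$ of the trades is undetected. Add each of these to $q$ with weight $1/(2\tau)$. A row loses at most $Q/(2\tau)=1/m_0$, so we obtain a distribution $p\in\mathcal P_{\mathcal C}$. It is supported on three classes of transactions, which have different sizes.

| Class | Total mass | Mass of any one member |
|---|---|---|
| rows | $1-\gamma$ | at most $1/m_0$ |
| unions | $\gamma/2$ | at most $b^2/\tau$ |
| singletons | $\gamma/2$ | at most $1/(2Q^2)$ |

Since $H(q)=\log m_0$, for large $N$ we get
$$H(p)-H(q)\ge\frac\gamma2\log\frac{2Q^2\tau}{b^2m_0^2}=\frac\gamma2\log\frac{Q^2}{2b^2P^2}\ge\frac14\log\frac Q{2b^2}=\Omega(\log N).\qquad∎$$

### 7.3 Tall Data

For taller data we need trades that no small itemset detects, and that also raise the entropy substantially. Finite geometries provide them.

Let $B$ be a spanning set of nonzero vectors in $\mathbb F_2^{j+1}$. A *flat* is a set $F\subseteq B$ with $F=B\cap\operatorname{span}F$. Its *rank* $\operatorname{rk}F$ is the dimension of its span. Define $\mu$ on the flats by
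$$\mu(B)=1,\qquad\sum_{F'\supseteq F}\mu(F')=0\quad\text{for every flat }F\ne B,$$
and put $\beta(B)=\sum_F\mu(F)\operatorname{rk}F$.

**Lemma 7.3.** *For every $j\ge2$ there is such a set $B$ with $\beta(B)>0$.*

*Proof.* See Appendix B. ∎

For $j=2$ we can take the Fano plane. Its seven lines have $\mu=-1$ and its seven points have $\mu=2$, so $\beta=3-14+14=3$.

**Theorem 7.4.** *Fix $j\ge2$. For every power of two $n$, there is a dataset with $O(n)$ items and $O(n^j)$ rows on which every collection of at most $n^{j+1}/2$ itemsets has loss at least $c_j\log n-1$. Here $c_j>0$ and the implied constants depend only on $j$.*

*Proof.* Take $B$ from Lemma 7.3, and let $\phi$ be the number of its flats other than $B$. Let $G$ be a vector space over $\mathbb F_2$ with $n$ elements. The items are $B\times G$. For a flat $F$ and each of the $n^{j+1}$ linear maps $\omega:\mathbb F_2^{j+1}\to G$, put
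$$t(F,\omega)=\{(v,\omega(v)):v\in F\}.$$
We call this a transaction of *type* $F$. There are $n^{\operatorname{rk}F}$ transactions of type $F$, each arising from equally many maps.

Let $D$ be the bag of all $t(F,\omega)$ with $F\ne B$. It has at most $\phi n^j$ rows, and a row of type $F$ has probability $n^{-\operatorname{rk}F}/\phi$. Thus
$$H(q)=\log\phi+\mathbb E_q[\operatorname{rk}F]\log n.$$

For each $\omega$, let $\sigma_\omega=\sum_F\mu(F)\mathbf 1_{t(F,\omega)}$. If $X\not\subseteq t(B,\omega)$, then $\hat\sigma_\omega(X)=0$. Otherwise, $\hat\sigma_\omega(X)$ is the sum of $\mu$ over the flats that contain all first coordinates of $X$. This sum is zero unless those coordinates span $\mathbb F_2^{j+1}$, and in that case $X$ determines $\omega$. So the $\sigma_\omega$ are trades, and every itemset detects at most one.

If $|\mathcal C|\le n^{j+1}/2$, a fraction $\gamma\ge1/2$ of the trades is undetected. Put $\eta=1/(\phi\max_F|\mu(F)|)$, and obtain $p$ by adding each undetected trade to $q$ with weight $\eta n^{-(j+1)}$. The mass of a transaction of type $F$ changes by at most $n^{-\operatorname{rk}F}/\phi$, and for type $B$ it cannot decrease. Hence
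$$0\le p(t)\le2n^{-\operatorname{rk}F}/\phi\quad\text{for }t\text{ of type }F,$$
and $p\in\mathcal P_{\mathcal C}$. The expected rank increases by $\gamma\eta\beta(B)$. Therefore
$$H(p)\ge\log(\phi/2)+\mathbb E_p[\operatorname{rk}F]\log n\ge H(q)-1+\tfrac12\eta\beta(B)\log n.\qquad∎$$

### 7.4 Proof of Theorem 5.1

For the upper bounds with $\varepsilon<\log e$, use Corollary 4.4 if $\alpha\le1$, and Theorem 6.1 with $d=\lceil\alpha\rceil$ otherwise. These bounds also hold for $\varepsilon\ge\log e$. Theorem 6.3 gives the two improved entries, for $1/2<\alpha<4/3$.

For fixed $\varepsilon<\log e$, Theorem 7.1 with $n=\min\{m,N\}$ gives $K_\varepsilon=\Omega(\min\{m,N\}^2)$. This is the required lower bound when $\alpha<4/3$.

The remaining lower bounds hold for every $\varepsilon\le c\log N$, with $c=c(\alpha)$ small enough. Theorem 7.2 covers $\alpha\le1$. For each $j\ge2$, Theorem 7.4 with the largest admissible $n$ gives
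$$K_\varepsilon(m,N)=\Omega\bigl(\min\{N,m^{1/j}\}^{j+1}\bigr).$$
For $1<\alpha\le2$, the choice $j=2$ gives $\Omega(m^{3/2})$, which is also $\Omega(N^2)$ when $\alpha\ge4/3$. For $\alpha>2$ and $d=\lceil\alpha\rceil$, the choices $j=d$ and $j=d-1$ give $\Omega(m^{1+1/d})$ and $\Omega(N^d)$, respectively. ∎

## 8. Discussion

The worst-case size of a lossless summary grows as a staircase. For $d\ge2$, it stays at order $N^d$ while the number of rows grows from $N^{d-1}$ to $N^{d^2/(d+1)}$, and then it climbs to $N^{d+1}$. Tolerating one nat removes the first plateau. All later plateaus survive even a loss of order $\log N$.

Proposition 6.5 shows where the cost comes from. With row margins, $m$ itemsets always suffice, so all the additional itemsets serve to exclude transactions that do not occur. For $n\times n$ data, the row margins reduce the worst case from order $n^2$ to at most $n$.

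Our results concern optimal summaries in the worst case. We do not claim that MTV finds summaries of these sizes, or that inference in the resulting models is efficient. We have not run experiments, and structured real data may need far fewer itemsets.

Two ranges remain open. We have not determined $K_\varepsilon$ for losses much larger than $\log N$. Also, our constants depend on $\alpha$, so Theorem 5.1 does not cover data with superpolynomially many rows.

## 9. Conclusion

We determined, up to constant factors, how many itemset frequencies a maximum entropy model needs to reproduce a dataset of any polynomial shape. The answer is the same for every fixed loss below one nat. At one nat it drops by a polynomial factor exactly when $1/2<\alpha<4/3$, and it then keeps the same order up to a loss of $c\log N$ bits.

## Appendix

### A. Counting the Itemsets of Rule 2

For each level $g$, let $\Delta_g$ be the number of rows removed by $a_{2^g}$. The numbers of rows removed by successive heads are nonincreasing. By the greedy choice, each item outside $Y$ occurs in at most $\Delta_g$ rows of level $g$. Level $g$ has at most $2^g$ heads. So the pair of levels $g,g'$ contributes at most
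$$\min\{2^{g+g'},\,N\Delta_g\Delta_{g'}\}$$
itemsets.

Put $w_g=2^g\Delta_g$ and $\lambda_g=2^g/\Delta_g$. For $g\ge1$, the heads $a_i$ with $2^{g-1}<i\le2^g$ remove at least $w_g/2$ rows, and $a_1$ removes $w_0$ rows. Hence $\sum_gw_g\le2M$. Also, $\lambda_{g+1}\ge2\lambda_g$.

With $\rho_{gg'}=\sqrt{\lambda_g\lambda_{g'}/N}$, the minimum above equals
$$\sqrt{Nw_gw_{g'}}\,\min\{\rho_{gg'},1/\rho_{gg'}\}.$$
For fixed $g$, the value $\rho_{gg'}$ grows by a factor of at least $\sqrt2$ with each step in $g'$. Therefore
$$\sum_{g'}\min\{\rho_{gg'},1/\rho_{gg'}\}\le\frac2{1-2^{-1/2}}<7.$$
Using $\sqrt{w_gw_{g'}}\le(w_g+w_{g'})/2$ and symmetry, the total is at most $7\sqrt N\sum_gw_g\le14M\sqrt N$. ∎

### B. Proof of Lemma 7.3

For a subspace $V$ of $\mathbb F_2^k$, let $\mu_k(V)$ be the Möbius function of the interval from $V$ to $\mathbb F_2^k$ in the subspace lattice. We use the classical identity
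$$\chi_k(z):=\sum_V\mu_k(V)z^{\dim V}=\prod_{i=0}^{k-1}(z-2^i).$$
It holds because, for $z=2^s$, both sides count the linear maps from $\mathbb F_2^s$ onto $\mathbb F_2^k$.

If $j$ is even, take $B=\mathbb F_2^{j+1}\setminus\{0\}$. Its flats correspond to the subspaces, so
$$\beta(B)=\chi_{j+1}'(1)=\prod_{i=1}^j(1-2^i)>0.$$

If $j\ge3$ is odd, take $B=\{1\}\times\mathbb F_2^j$. Its nonempty flats correspond to the cosets of subspaces $V\subseteq\mathbb F_2^j$. Each $V$ has $2^{j-\dim V}$ cosets, all of rank $\dim V+1$. The flats containing such a coset correspond to the subspaces containing $V$, so the coset has $\mu=\mu_j(V)$. The empty flat has rank zero. Thus
$$\beta(B)=2^j\Bigl(\chi_j(\tfrac12)+\tfrac12\chi_j'(\tfrac12)\Bigr)=\Bigl(\prod_{i=1}^j(1-2^i)\Bigr)\Bigl(1-\sum_{i=1}^j\frac1{2^i-1}\Bigr).$$
Both factors are negative, so $\beta(B)>0$. ∎
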